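# Inertial and correction terms for repeated forward-backward steps: an interpolation theorem and an extremal property of Nesterov's rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that alternate $k$ forward-backward steps with an extrapolation made of finitely many inertial and correction terms. We first prove that, after adding dimensions, gradient descent on a smooth convex function can reproduce any nonexpansive retraction of a finite set to any accuracy. We then consider extrapolation rules whose coefficients converge and whose correction part is stable. If such a rule converges for every $k$, every start and every smooth strongly convex function, then its limit gives a residual of age $j$ a weight of modulus at most $j+1$. Nesterov's rule attains this bound, and equality for one $j\ge1$ forces Nesterov's limit, up to a decaying transient. Constant rules with the same convergence property cannot improve the leading term of Nesterov's linear rate on quadratics. For the rule of Kesornprom, Cholamjiak and Suantai with inertia tending to one, every nonzero correction parameter in $(-1/3,1)$ destroys convergence on some strongly convex problem when $k$ is large.

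*Key words and phrases.* Convex minimization; inertial method; correction term; linesearch; nonexpansive retraction; interpolation.

## 1. Introduction

We consider the convex minimization problem

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$

where $H$ is a real Hilbert space, $f$ is convex with Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. Its solution set $\Omega$ consists of the fixed points of the forward-backward operator $T_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f)$.

Nesterov [16] and Beck and Teboulle [3] accelerated the iteration of $T_\lambda$ by an inertial term. Bello Cruz and Nghia [4] chose $\lambda$ by a linesearch. Other methods use several inertial terms [15], relaxation [1] or correction terms [10]. Such terms can help: for one gradient step per iteration, the correction of Kim and Fessler [13] halves Nesterov's error bound.

In 2026, Kesornprom, Cholamjiak and Suantai [11] combined the extrapolation

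$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1})\tag{1.2}$$

with two forward-backward steps, $x_{n+1}=T_{\lambda_n}^2w_n$. Their convergence theorem concerns $\alpha_n\le0$, and their evidence for acceleration is numerical. They observed that (1.2) can be written as

$$w_n=z_n+\alpha_n(z_n-z_{n-1}),\qquad z_{n+1}=w_n-(1-\delta)(w_n-x_{n+1}).$$

With $k$ inner steps, this is Nesterov momentum with an outer stepsize $1-\delta$. The same structure occurs in the training methods Lookahead [19] and DiLoCo [7]. Khaled et al. [12] proved an accelerated rate for a related variant.

This raises a basic question. *When each iteration contains several forward-backward steps, which inertial and correction terms preserve convergence, and can any of them do better than Nesterov's term?*

Arguments for a single gradient step do not settle this, because $I-T_\lambda^k$ need not be a gradient. Counterexamples for general nonexpansive maps, such as the rotations in [6], do not settle it either, because they do not come from minimization. We prove the following results.

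1. On a finite set, the limit maps of gradient descent are, up to approximation and extra dimensions, exactly the nonexpansive retractions (Theorem 3.1).
2. Consider a rule with finitely many terms, convergent coefficients and a stable correction part. If it converges for all $k$, all starts and all smooth strongly convex functions, then its limiting weights are bounded by Nesterov's, with a rigid equality case (Theorem 3.3). For constant rules this gives the optimal leading term of the linear rate on quadratics (Corollary 3.1).
3. Rule (1.2) with $\alpha_n\to1$ fails to have this convergence property for every nonzero $\delta\in(-1/3,1)$. For constant $\alpha$ near one, the transition occurs at $\delta\sim8(1-\alpha)$. Thus *shortening* the outer step can destroy convergence. For suitable $\alpha$ and $\delta$ near one, this already happens with $k=2$ (Section 4).

Theorem 3.1 is a counterpart, for long runs of gradient descent, of the interpolation theorem for gradients in [18]. Several of our tools have precedents. Nested convex sets were used to build counterexamples in [5]. Cycles on roots of unity were used against the heavy-ball method in [9]. Conformal mapping was applied to linear multistep iterations in [17], and frequency-domain criteria to optimization in [14].

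Section 2 collects auxiliary results. Section 3 states the algorithm and proves the main theorems. Section 4 applies them to (1.2), and Section 5 concludes.

## 2. Preliminaries

The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. A point $y\in K$ equals $P_Kw$ if and only if $\langle w-y,y-u\rangle\ge0$ for all $u\in K$. We regard $\mathbb R^d$ as a subspace of $\mathbb R^{d'}$ for $d'\ge d$, and write $\mathbb D$ for the open unit disc.

**Definition 2.1.** A family of pairs $(w_i,x_i)$ is *compatible* if

$$\|x_i-x_j\|\le\min\{\|w_i-w_j\|,\ \|w_i-x_j\|\}\qquad\text{for all }i,j.$$

Equivalently, the map that sends $w_i$ to $x_i$ and fixes every $x_i$ is a well-defined nonexpansive retraction.

**Lemma 2.1.** *Suppose that the points $y^i=T_\lambda^iw$ satisfy $\lambda\|\nabla f(y^i)-\nabla f(y^{i-1})\|\le\frac12\|y^i-y^{i-1}\|$ for $1\le i\le k$. Then*

$$2k\lambda\,(F(y^k)-F(u))\le\|w-u\|^2-\|y^k-u\|^2\qquad(u\in\operatorname{dom}g).$$

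*Proof.* Convexity of $f$ and the hypothesis give

$$f(y^i)\le f(y^{i-1})+\langle\nabla f(y^{i-1}),y^i-y^{i-1}\rangle+\tfrac1{2\lambda}\|y^i-y^{i-1}\|^2.$$

By [3, Lemma 2.3], this implies $2\lambda(F(y^i)-F(u))\le\|y^{i-1}-u\|^2-\|y^i-u\|^2$. Taking $u=y^{i-1}$ shows that $F(y^1)\ge\dots\ge F(y^k)$. Now sum over $i$. □

**Lemma 2.2** [2]. *Let $\Omega\neq\emptyset$. Suppose that for every $u\in\Omega$ there is a summable nonnegative sequence $(\varepsilon_n)$ with $\|z_{n+1}-u\|^2\le\|z_n-u\|^2+\varepsilon_n$. If all weak cluster points of $(z_n)$ lie in $\Omega$, then $(z_n)$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** (Herglotz and Harnack; see [8]). *Let $U$ be holomorphic on $\mathbb D$.*

*(i) If $U(0)=1$ and $\operatorname{Re}U>1/2$, then $U(s)=\int(1-us)^{-1}d\nu(u)$ for a probability measure $\nu$ on the unit circle.*

*(ii) If $\operatorname{Re}U>0$ and $0\le s<s'<1$, then $\operatorname{Re}U(s)\le\frac{1-s}{1+s}\cdot\frac{1+s'}{1-s'}\operatorname{Re}U(s')$.*

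**Lemma 2.4.** *For every $\eta>0$ there is a polynomial $\Psi$ with nonnegative coefficients such that $\Psi(1)=1$, $\Psi(0)<\eta$, and $|\operatorname{Im}\Psi|<\eta\operatorname{Re}\Psi$ on the unit circle.*

*Proof.* For $\beta,t\in(0,1)$, the function $\big((1-t)/(1-tz)\big)^\beta$ has positive Taylor coefficients and equals $1$ at $z=1$. On $\overline{\mathbb D}$ it does not vanish, and its argument has modulus less than $\beta\pi/2$. Choose $\beta$ with $\tan(\beta\pi/2)<\eta$, and then $t$ with $(1-t)^\beta<\eta$. A sufficiently long Taylor polynomial, divided by its value at $1$, has the required properties. □

**Lemma 2.5.** *Let $\sigma,L>0$ with $\sigma L\le1$. Let $K_1\supset\dots\supset K_m$ be nonempty compact convex sets in $\mathbb R^d$, let $S$ be bounded, and let $\varepsilon>0$. There are $\theta_l>0$ with $\sum_l\theta_l<L$ such that $f=\frac12\sum_l\theta_l\operatorname{dist}^2(\cdot,K_l)$ satisfies*

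$$\sup_{w\in S}\|(I-\sigma\nabla f)^kw-P_{K_m}\cdots P_{K_1}w\|\le\varepsilon\qquad\text{for all large }k.$$

*Proof.* We use induction on $m$, starting from $m=0$, $f=0$ and $K_0=\mathbb R^d$. Take a function for $K_1,\dots,K_{m-1}$ that has accuracy $\varepsilon/3$ after $k_1$ steps. Add $\frac12\theta_m\operatorname{dist}^2(\cdot,K_m)$ to it, keeping $\sum_l\theta_l<L$. The new gradient step

$$T=I-\sigma\sum_l\theta_l(I-P_{K_l})$$

is a convex combination of nonexpansive maps.

Put $u=P_{K_{m-1}}\cdots P_{K_1}w$. If $\theta_m$ is small, then $\|T^{k_1}w-u\|\le2\varepsilon/3$ for all $w\in S$. The segment from $u$ to $P_{K_m}u$ lies in $K_{m-1}$, where the gradients of the earlier terms vanish. Therefore

$$T^ju=P_{K_m}u+(1-\sigma\theta_m)^j(u-P_{K_m}u).$$

Since $T$ is nonexpansive, the assertion follows. □

## 3. Main results

Fix $q\ge1$. A *rule* is a family of real coefficients $\alpha_{n,j},\delta_{n,j}$, where $n\ge1$ and $1\le j\le q$. We make the following assumptions.

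- **(I)** The functions $f,g$ are as in (1.1), $\nabla f$ is $L$-Lipschitz, and $\Omega\ne\emptyset$.
- **(II)** The limits $a_j=\lim_n\alpha_{n,j}$ and $d_j=\lim_n\delta_{n,j}$ exist.
- **(III)** The polynomial $D(s)=1-\sum_jd_js^j$ has no zero in $\overline{\mathbb D}$.

Assumption (III) says that the correction part is stable. For constant coefficients it is necessary for $w_n$ to approach the solution from every start, even when $g$ is the indicator of one point.

**Algorithm 3.1.**

**Initialization.** Choose $k\ge1$, $\sigma>0$, $\rho,\mu\in(0,1)$ and a starting index $n_0\ge1$. Choose starting points $x_{n_0-q},\dots,x_{n_0}$ and $w_{n_0-q},\dots,w_{n_0-1}$. Put $\lambda_{n_0-1}=\sigma$.

**Iterative step.** For $n\ge n_0$:

**Step 1.** Compute

$$w_n=x_n+\sum_{j=1}^q\alpha_{n,j}(x_{n-j+1}-x_{n-j})+\sum_{j=1}^q\delta_{n,j}(w_{n-j}-x_{n-j+1}).\tag{3.1}$$

**Step 2.** Let $\lambda_n$ be the largest $\lambda\in\{\lambda_{n-1}\rho^m:m\ge0\}$ such that the points $y^i=T_\lambda^iw_n$ satisfy

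$$\lambda\|\nabla f(y^i)-\nabla f(y^{i-1})\|\le\tfrac\mu2\|y^i-y^{i-1}\|\qquad(1\le i\le k).$$

**Step 3.** Set $x_{n+1}=T_{\lambda_n}^kw_n$.

The start is *from rest* if all starting points coincide.

**Remark 3.1.** Every $\lambda\le\mu/(2L)$ passes the test, so $\lambda_n$ is eventually constant. The linesearch of [11] adds its two tests and restarts from $\sigma$. In all our counterexamples $\sigma L\le\mu/2$, so both linesearches always accept $\sigma$.

**Definition 3.1.** A rule is *safe* if Algorithm 3.1 with $g=0$ converges to the minimizer for every $k$, every starting index, all starting points, and every strongly convex $f$ with Lipschitz gradient on a Euclidean space.

To describe a rule, put

$$A(s)=1-\sum_ja_js^j,\qquad E(s)=\frac{(1-s)A(s)}{D(s)},\qquad C(s)=\frac1{E(s)}=\sum_{j\ge0}c_js^j.$$

Let $v_n=x_{n+1}-x_n$, and let $G_n=w_n-x_{n+1}$ be the residual. With the limiting coefficients, (3.1) becomes

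$$v_n-\sum_ja_jv_{n-j}=-G_n+\sum_jd_jG_{n-j}.\tag{3.2}$$

From rest at $n_0=1$, this gives $x_{n+1}=x_1-\sum_{j<n}c_jG_{n-j}$. Thus $c_j$ is the weight of a residual of age $j$. Without extrapolation, $c_j=1$. The limit $w_n=2x_n-x_{n-1}$ of Nesterov's rule has $C(s)=(1-s)^{-2}$ and $c_j=j+1$.

We first determine what many gradient steps can do.

**Theorem 3.1.** *Let $\sigma,L>0$ with $\sigma L\le1$. For finitely many pairs $(w_i,x_i)$ in $\mathbb R^d$, the following are equivalent.*

*(a) The pairs are compatible.*

*(b) For every $\varepsilon>0$ there are polytopes $K_1\supset\dots\supset K_m=\operatorname{conv}\{x_i\}$ in some $\mathbb R^{d'}$, $d'\ge d$, such that $\|P_{K_m}\cdots P_{K_1}w_i-x_i\|\le\varepsilon$ for all $i$.*

*(c) For every $\varepsilon>0$ there is a convex $f$ with $L$-Lipschitz gradient on some $\mathbb R^{d'}$, $d'\ge d$, minimized at every $x_i$, such that $\|(I-\sigma\nabla f)^kw_i-x_i\|\le\varepsilon$ for all $i$ and all large $k$.*

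*Proof.* Lemma 2.5 shows that (b) implies (c). The map $(I-\sigma\nabla f)^k$ is nonexpansive and fixes the minimizers, so (c) implies (a).

Assume (a). Put $G_i=w_i-x_i$ and define three matrices by

$$W_{ij}=\langle G_i,G_j\rangle,\qquad X_{ij}=\tfrac12\big(\|w_i-x_j\|^2-\|x_i-x_j\|^2\big),\qquad Y_{ij}=\tfrac12\big(\|w_i-w_j\|^2-\|x_i-x_j\|^2\big).$$

Expanding the squares gives

$$X_{ij}=\langle G_i,w_i-w_j\rangle+W_{ij}-\tfrac12W_{ii},\qquad Y=X+X^{\mathsf T}-W.\tag{3.3}$$

Move each $w_i$ slightly in its own new orthogonal direction. This is harmless, because products of projections are nonexpansive. We may therefore assume that $W$ is positive definite, that all $X_{ij}$ are positive, and that $Y_{ij}>0$ for $i\ne j$. Choose $\eta>0$ such that

$$\eta\|X-X^{\mathsf T}\|\le\lambda_{\min}(W),\qquad \eta W_{ii}\le\min\{2X_{ij},Y_{ij}\}\quad(i\ne j).\tag{3.4}$$

*Step 1: a path from each $w_i$ to $x_i$.* Write the polynomial of Lemma 2.4 as $\Psi(z)=p_0+2\sum_{t=1}^Jp_tz^t$. Define

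$$\Gamma(t)=p_{|t|}\big(W+\operatorname{sgn}(t)(X-X^{\mathsf T})\big)\qquad(|t|\le J),$$

and $\Gamma(t)=0$ for $|t|>J$. Then $\Gamma(-t)=\Gamma(t)^{\mathsf T}$ and $\sum_t\Gamma(t)=W$. For $|z|=1$, the Hermitian matrix

$$\sum_t\Gamma(t)z^t=\operatorname{Re}\Psi(z)\,W+\mathrm i\operatorname{Im}\Psi(z)\,(X-X^{\mathsf T})$$

is positive semidefinite by (3.4).

Let $m>2J+1$. Form the block circulant matrix whose $(l,l')$ block is $\Gamma(l'-l)/m$, where $1\le l,l'\le m$ and $l'-l$ is reduced modulo $m$ to $(-m/2,m/2]$. This matrix is real and symmetric. The discrete Fourier transform shows that it is positive semidefinite. Hence it is the Gram matrix of some vectors $h_i^l$.

The sums $S_i=\sum_lh_i^l$ satisfy $\langle h_i^l,S_j\rangle=W_{ij}/m$ and $\langle S_i,S_j\rangle=W_{ij}$. In particular, $h_i^l-S_i/m$ is orthogonal to every $S_j$. We identify $S_i$ with $G_i$ and place the orthogonal components in new dimensions. Then

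$$\sum_lh_i^l=G_i,\qquad h_i^l-G_i/m\perp\mathbb R^d,\qquad\|h_i^l\|^2\le W_{ii}/m.$$

Put $y_i^l=w_i-h_i^1-\dots-h_i^l$. Thus $y_i^0=w_i$ and $y_i^m=x_i$.

*Step 2: the paths are generated by projections.* Let $J<l\le m-J$ and $l\le l'\le m$. The differences $1-l,\dots,l'-l$ include $-J,\dots,0$ and have modulus less than $m-J$. Reduction modulo $m$ therefore contributes no extra terms, and

$$m\langle h_i^l,y_i^l-y_j^{l'}\rangle=\langle G_i,w_i-w_j\rangle-\sum_{t\le0}\Gamma_{ii}(t)+\sum_{t\le l'-l}\Gamma_{ij}(t).$$

Put $\tau=2\sum_{t=l'-l+1}^Jp_t\in[0,1-p_0]$. The first sum equals $\frac12(1+p_0)W_{ii}$. The second equals $W_{ij}-\frac\tau2(W+X-X^{\mathsf T})_{ij}$. By (3.3),

$$m\langle h_i^l,y_i^l-y_j^{l'}\rangle=(1-\tau)X_{ij}+\tfrac\tau2Y_{ij}-\tfrac{p_0}2W_{ii}.$$

For $i=j$ the right side is $\frac12(1-\tau-p_0)W_{ii}\ge0$. For $i\ne j$ it is nonnegative by (3.4).

Define the nested polytopes $K_l=\operatorname{conv}\{y_j^{l'}:l'\ge l,\ \text{all }j\}$. Since $h_i^l=y_i^{l-1}-y_i^l$, we have proved that

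$$P_{K_l}y_i^{l-1}=y_i^l\qquad(J<l\le m-J).$$

Consequently $Q=P_{K_m}P_{K_{m-J}}\cdots P_{K_{J+1}}$ satisfies

$$\|Qw_i-x_i\|\le\|w_i-y_i^J\|+\|y_i^{m-J}-x_i\|\le2J\sqrt{W_{ii}/m}.$$

The degree $J$ does not depend on $m$. Taking $m$ large proves (b). □

The next theorem turns compatible periodic data into a failure of convergence that persists under perturbation of the start.

**Theorem 3.2.** *Assume (II) and (III). Let $s$ be a primitive $N$-th root of unity, $N\ge2$, such that $E(s)\ne0$ and*

$$\operatorname{Re}\big[(1-u)C(s)\big]<\tfrac12\qquad\text{whenever }u^N=1.\tag{3.5}$$

*Let $n_0$ be sufficiently large, or arbitrary if the rule is constant. Then for every sufficiently large $k$ there is a strongly convex $f$ on a Euclidean space, with minimizer $0$ and $\frac{\mu}{2\sigma}$-Lipschitz gradient, with the following property. For a nonempty open set of starting points, Algorithm 3.1 with $g=0$ satisfies $\|x_n\|\ge1/2$ for all $n>n_0$.*

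*Proof.* We begin with a stability observation. Consider the recursion

$$e_n=\sum_j\delta_{n,j}e_{n-j}+\xi_n.\tag{3.6}$$

Its companion matrices converge to a matrix of spectral radius less than one. Their consecutive products therefore decay geometrically, uniformly in the initial index. Hence $\|e_n\|$ is at most a constant times the largest norm among the initial values and the inputs up to time $n$. The constant is independent of $n_0$ and of the dimension. Moreover, $\xi_n\to0$ implies $e_n\to0$.

*Step 1: a periodic solution.* Put $\zeta=\bar s$ and work in $\mathbb C=\mathbb R^2$. By (3.2), the sequences

$$x_{n+1}^*=\zeta^n,\qquad w_n^*=(1-E(s))\zeta^n$$

satisfy the limiting rule. For $u^N=1$, condition (3.5) gives

$$|w_0^*-u|^2-|1-u|^2=|E(s)|^2\big(1-2\operatorname{Re}[(1-u)C(s)]\big)>0.$$

Averaging over $u$ gives $|w_0^*|>1$. Thus the pairs $(w_n^*,\zeta^n)$ are compatible, with strict inequalities for indices that differ modulo $N$. We can therefore fix $\eta>0$ such that

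$$\text{the pairs }(u_n,(1+\eta)\zeta^n)\text{ are compatible whenever }|u_n-w_n^*|\le\eta\text{ for all }n.\tag{3.7}$$

*Step 2: a model run.* Take the starting points from the periodic solution. For $n\ge n_0$, prescribe $\bar x_{n+1}=\zeta^n$ and compute $\bar w_n$ from (3.1).

The difference $\bar w_n-w_n^*$ satisfies (3.6), with inputs bounded by a constant times the distance of the coefficients from their limits. Hence, for $n_0$ as in the statement,

$$\bar w_n-w_n^*\to0,\quad\text{and the pairs }(\bar w_n,(1+\eta)\zeta^n),\ n\ge n_0,\text{ are compatible.}\tag{3.8}$$

The remaining step applies to any model run, in any Euclidean space containing $\mathbb C$, that satisfies (3.8).

*Step 3: realization.* Let $K=\operatorname{conv}\{\zeta^n\}$. Then $0\in K\subset(1+\eta)K$. The vector $\eta\zeta^n$ lies in the interior of the normal cone of $K$ at $\zeta^n$. Thus there is $r>0$ such that, in every Euclidean space containing $\mathbb C$,

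$$\|y-(1+\eta)\zeta^n\|\le3r\quad\Longrightarrow\quad P_Ky=\zeta^n.$$

By (3.8), there is a finite set $\mathcal N$ of indices such that every $\bar w_n$ is within $r$ of some $\bar w_{n'}$ with $n'\in\mathcal N$ and $n'\equiv n\pmod N$. Apply Theorem 3.1(b), with accuracy $r$, to the pairs indexed by $\mathcal N$. The resulting product of projections $Q$ ends with the projection onto $(1+\eta)K$. It satisfies

$$\|w-\bar w_n\|\le r\quad\Longrightarrow\quad P_KQw=\zeta^n.$$

By stability of (3.6), there is a constant $M$ with the following property. Changing the starting points and the points $x_m$, $m\le n$, by at most $\varepsilon$ changes $w_n$ by at most $M\varepsilon$. Put $\varepsilon=\min\{r/M,1/2\}$.

Apply Lemma 2.5 to the product $P_KQ$, with $L=\mu/(2\sigma)$ and accuracy $\varepsilon/2$. For each large $k$, add a sufficiently small positive multiple of $\|x\|^2$. We obtain a strongly convex $f$ with $L$-Lipschitz gradient and minimizer $0$, such that

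$$\|w-\bar w_n\|\le r\quad\Longrightarrow\quad\|T_\sigma^kw-\zeta^n\|\le\varepsilon.$$

Start Algorithm 3.1 within $\varepsilon$ of the model starting points. Induction gives $\|w_n-\bar w_n\|\le r$ and $\|x_{n+1}-\zeta^n\|\le\varepsilon$ for all $n\ge n_0$. □

Condition (3.5) holds whenever $C(s)$ lies in the interior of a fixed parabola:

$$\Pi=\{c:|c|+\operatorname{Re}c<\tfrac12\}=\{c:(\operatorname{Im}c)^2<\tfrac14-\operatorname{Re}c\}.$$

Roots of unity are dense in the circle. Therefore *Theorem 3.2 applies as soon as $C(s)\in\Pi$ for some $|s|=1$*. Nesterov's function $(1-s)^{-2}$ maps $\mathbb D$ conformally onto the exterior of this parabola. This leads to the extremal property.

**Theorem 3.3.** *Let a rule satisfying (II) and (III) be safe. Then*

$$C(s)=\Big(\int\frac{d\nu(u)}{1-us}\Big)^2\qquad(s\in\mathbb D)\tag{3.9}$$

*for a probability measure $\nu$ on the unit circle. Consequently,*

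$$|c_j|\le j+1\quad(j\ge1),\qquad\lim_{s\uparrow1}(1-s)^2C(s)\le1.$$

*If equality holds in any one of these inequalities, then $C(s)=(1-s)^{-2}$. In that case $w_n-2x_n+x_{n-1}$ decays geometrically under the limiting rule, and vanishes for a start from rest.*

*Proof.* The function $E$ is holomorphic near $\overline{\mathbb D}$, with $E(0)=1$ and $E(1)=0$. Since the rule is safe, $1-cE$ has no zero on the unit circle for any $c\in\Pi$. By the argument principle, its number of zeros in $\mathbb D$ is constant on the connected set $\Pi$. This number is zero at $c=0$.

A zero of $E$ in $\mathbb D$ would force $E$ to take small negative values, by the open mapping theorem. This is impossible, since $(-\infty,0]\subset\Pi$. Thus $C$ is holomorphic on $\mathbb D$. Its image is open and misses $\Pi$, so it also misses $\overline\Pi$.

The principal square root is therefore defined, and

$$(\operatorname{Re}\sqrt C)^2=\tfrac12(|C|+\operatorname{Re}C)>\tfrac14.$$

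Lemma 2.3(i) gives (3.9).

Put $b_j=\int u^j\,d\nu(u)$. Then $c_j=\sum_{i=0}^jb_ib_{j-i}$, so $|c_j|\le j+1$. Dominated convergence gives $\lim_{s\uparrow1}(1-s)^2C(s)=\nu(\{1\})^2\le1$.

Equality in any of these bounds forces $|b_1|=1$, so $\nu$ is a point mass at some $u$. Then $E(s)=(1-us)^2$, and $E(1)=0$ gives $u=1$. Hence $A(s)=(1-s)D(s)$. By (3.2), the sequence

$$v_n-v_{n-1}+G_n=w_n-2x_n+x_{n-1}$$

satisfies the homogeneous recursion with the stable polynomial $D$. □

**Remark 3.2.** Nesterov's rule is safe by Theorem 4.1(ii), so all these bounds are attained. The limit of the optimized gradient method [13] has $A=1-s$, $D=1+s$ and $c_j=2j+1$. It lies on the boundary of (III). Any fraction $\theta\in(0,1)$ of its correction gives $D=1+\theta s$ and $c_1=2+\theta$, so the resulting rule is not safe.

Theorem 3.3 also limits convergence rates. Let $f$ be quadratic, $g=0$, and the stepsize fixed. Each eigencomponent of the error then satisfies $x_{n+1}=rw_n$, where $r$ is an eigenvalue of the linear part of $T_\lambda^k$. For a constant rule, its convergence factor is the largest reciprocal modulus of a zero of

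$$\chi_r(s)=r(1-s)A(s)+(1-r)D(s).$$

**Corollary 3.1.** *Let a constant rule satisfy (III) and be safe. Suppose that its convergence factor is at most $\vartheta\in(0,1)$ for all $r\in[0,1-\varepsilon]$, where $0<\varepsilon<1$. With $\varepsilon'=\varepsilon/(1-\varepsilon)$,*

$$\vartheta\ge1-\sqrt{\varepsilon'}\,\big(1+\sqrt2\,\varepsilon'^{1/4}\big)^2.$$

*The best factor among these rules is therefore $1-(1+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$, however many terms are allowed.*

*Proof.* On $|s|<1/\vartheta$, the polynomial $D$ has no zero and $E$ omits $(-\infty,-\varepsilon']$. Hence $U=\sqrt{E+\varepsilon'}$ has positive real part there. We have $U(1)=\sqrt{\varepsilon'}$. By (3.9), $U(s)\ge1-s$ for $s\in(0,1)$.

Put $\beta=\frac{1-\vartheta}{1+\vartheta}$ and $s=\frac{1-\sqrt\beta}{1+\sqrt\beta}$. Lemma 2.3(ii), after rescaling the disc, gives

$$\frac{2\sqrt\beta}{1+\sqrt\beta}=1-s\le\frac{\sqrt{\varepsilon'}}\beta\cdot\frac{1-\vartheta s}{1+\vartheta s}\le\frac{\sqrt{\varepsilon'}}\beta(\beta+\sqrt\beta).$$

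Thus $2\beta\le\sqrt{\varepsilon'}(1+\sqrt\beta)^2$, and in particular $\beta\le2\sqrt{\varepsilon'}$. Since $1-\vartheta\le2\beta$, the bound follows.

For the matching estimate, take one inertial term with coefficient $\alpha=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}$ and no correction. Its factor is $\sqrt{r\alpha}\le1-\sqrt\varepsilon$. This rule is safe by Theorem 3.4 below. □

Without the requirement of safety, heavy-ball extrapolation attains the factor $1-(2+o(1))\sqrt\varepsilon$. We finish this section with a sufficient condition for convergence.

**Theorem 3.4.** *Assume (I). Let the rule be constant, let $A$ have no zero in $\overline{\mathbb D}$, and suppose that*

$$\operatorname{Re}\frac{D(s)}{A(s)}>\frac12\qquad(|s|=1).\tag{3.10}$$

*Then, for every $k$ and every start, $\sum_{n>n_0}(F(x_n)-\min F)<\infty$, and $(x_n)$ converges weakly to a point of $\Omega$.*

*Proof.* Shift the indices so that $\lambda_n=\lambda$ for $n\ge0$ and $F(x_0)<\infty$. Lemma 2.1 reads

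$$k\lambda(F(x_{n+1})-F(u))\le\langle G_n,x_{n+1}-u\rangle+\tfrac12\|G_n\|^2.\tag{3.11}$$

Write $D/A=\sum_jm_js^j$. By (3.2),

$$v_n=-\sum_{j=0}^nm_jG_{n-j}+e_n,$$

where both $m_j$ and $e_n$ decay geometrically.

Take $u=x_n$ in (3.11) and sum over $0\le n\le N$. Apply Parseval's identity to the finite sequence $G_0,\dots,G_N$. By (3.10), there is $c>0$, independent of $N$, such that

$$c\sum_{n=0}^N\|G_n\|^2\le k\lambda(F(x_0)-\min F)+\sum_{n=0}^N\|e_n\|\|G_n\|.$$

The Cauchy–Schwarz inequality now gives $\sum_n\|G_n\|^2<\infty$.

Put $\kappa=D(1)/A(1)>0$ and $z_n=x_0+\sum_{i\ge0}e_i-\kappa\sum_{0\le i<n}G_i$. Then

$$x_{n+1}-z_{n+1}=\sum_{i=0}^n\Big(\sum_{j>n-i}m_j\Big)G_i-\sum_{i>n}e_i$$

is square summable. For $u\in\Omega$, inequality (3.11) gives

$$\|z_{n+1}-u\|^2+2\kappa k\lambda(F(x_{n+1})-\min F)\le\|z_n-u\|^2+\kappa\|G_n\|^2+2\kappa\|G_n\|\|x_{n+1}-z_{n+1}\|.$$

The last two terms are summable, so the objective errors are summable. By weak lower semicontinuity, all weak cluster points lie in $\Omega$. Lemma 2.2 and $x_n-z_n\to0$ complete the proof. □

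## 4. Application to the rule with two correction terms

We now use (1.2) in Step 1. If $\alpha_n\to\alpha$, then

$$A=1-\alpha s,\qquad D=1-\delta(1+\alpha)s+\alpha\delta s^2,\qquad C=\delta+\frac{1-\delta}{(1-s)(1-\alpha s)}.\tag{4.1}$$

For $\alpha\in[0,1]$ and $\delta\in(-1/3,1)$ we have $|\alpha\delta|<1$ and $D(\pm1)>0$. Hence (III) holds.

**Theorem 4.1.** *Let $\alpha_n\in[0,1]$ tend to $1$, and let $\delta\in(-1/3,1)$.*

*(i) If $\delta\ne0$, the rule is not safe. Except for countably many such $\delta$, the conclusion of Theorem 3.2 holds with $n_0=1$ and an open set that contains a start from rest.*

*(ii) If $\delta=0$ and $\alpha_n=\frac{n-1}{n+2}$, then under (I) we have $F(x_n)-\min F=O(n^{-2})$ for every $k$ and every start. In particular, the rule is safe.*

*Proof.* (i) For $|s|=1$, $s\ne1$, write $(1-s)^{-1}=\frac12+\mathrm iy$. Here $y$ takes every real value. By (4.1),

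$$\tfrac14-\operatorname{Re}C-(\operatorname{Im}C)^2=\delta\big((1-\delta)y^2-\tfrac34\big).$$

If $\delta>0$, this is positive for large $y$. If $\delta<0$, it is positive at $y=0$. Thus $C(s)\in\Pi$ for some $s$, and Theorem 3.2 applies.

For the second assertion, start the model run of that proof from rest at $(0,R)\in\mathbb C\times\mathbb R$, with $n_0=1$. Then $\bar w_n=(u_n,Rt_n)$, where $u_n$ and $t_n$ do not depend on $R$. Stability gives $u_n-w_n^*\to0$ and $t_n\to0$. Moreover,

$$t_1=1,\qquad t_2=\delta(1+\alpha_2)-\alpha_2,\qquad t_n=\delta(1+\alpha_n)t_{n-1}-\delta\alpha_nt_{n-2}\quad(n\ge3).$$

So $t_n$ is a polynomial in $\delta$ of degree exactly $n-1$. Outside a countable set of $\delta$, the numbers $t_n$ are nonzero and distinct. Since they tend to zero, each has positive distance from all the others.

Choose $n_1$ with $|u_n-w_n^*|\le\eta$ for $n\ge n_1$. The compatibility inequalities that involve no $\bar w_n$ with $n<n_1$ follow from (3.7), because the extra coordinate only increases their right sides. All the others hold when $R$ is large. Thus (3.8) holds, and Step 3 of that proof applies.

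(ii) This is the argument of [3]. Let $x^*\in\Omega$ and $\tau_n=(n+2)/2$. Apply Lemma 2.1 with $u=(1-1/\tau_n)x_n+x^*/\tau_n$. Since $\lambda_n(\tau_n^2-\tau_n)\le\lambda_{n-1}\tau_{n-1}^2$, the quantity

$$2k\lambda_n\tau_n^2(F(x_{n+1})-\min F)+\|x_n+\tau_n(x_{n+1}-x_n)-x^*\|^2$$

is nonincreasing. Remark 3.1 now gives the rate. □

For constant inertia, our convergence and nonconvergence conditions agree to first order near Nesterov's limit.

**Theorem 4.2.** *Let $\alpha_n=\alpha\in(0,1)$ and $\delta\in[0,1)$.*

*(i) Under (I), the conclusions of Theorem 3.4 hold for every $k$ if*

$$\delta(1-\alpha+\alpha^2)^2<4\alpha(1-\delta)(1-\alpha^2).\tag{4.2}$$

*(ii) Let $0<\varepsilon<1$, and let $\alpha$ be sufficiently close to $1$. The rule is safe if $\delta\le(8-\varepsilon)(1-\alpha)$. It is not safe if $(8+\varepsilon)(1-\alpha)\le\delta\le1-\varepsilon$.*

*Proof.* For $|s|=1$, put $y=2\operatorname{Re}s-1$ and $b=1-\alpha+\alpha^2$. Then $|1-\alpha s|^2=b-\alpha y$, and

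$$2\operatorname{Re}\frac DA-1=\frac{(1-\delta)(1-\alpha^2)}{b-\alpha y}-\delta y.\tag{4.3}$$

Since $y(b-\alpha y)\le b^2/(4\alpha)$, condition (4.2) implies (3.10). This proves (i) and the first assertion of (ii).

For the second assertion, fix $s$ with $\operatorname{Re}s=3/4$. The nonnegative function $c\mapsto|c|+\operatorname{Re}(sc)$ is smooth near $(1-s)^{-2}$ and vanishes there. If $1-\alpha\le\delta$, its value at $C(s)$ is therefore $O(\delta^2)$ as $\delta\to0$. Using $(1-s)C=D/A$ and (4.3), we obtain

$$2(|C|+\operatorname{Re}C)-1=4(1-\alpha)-\tfrac12\delta+O(\delta^2).$$

Hence there is $\delta_0>0$ such that $C(s)\in\Pi$ whenever $(8+\varepsilon)(1-\alpha)\le\delta\le\delta_0$.

Finally, the set of parameters $(\alpha,\delta)$ for which $C$ takes a value in $\Pi$ on the unit circle is open. By the proof of Theorem 4.1, it contains the compact segment $\{1\}\times[\delta_0,1-\varepsilon]$. This covers the remaining values of $\delta$. □

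**Example 4.1.** Take the outer stepsize $1-\delta=0.7$. With $\alpha=0.9$, these are the outer parameters of [7], although that work uses a different inner method. Condition (4.2) reads $0.24843<0.4788$, so Algorithm 3.1 converges for every $k$.

Now take $\alpha=0.95$ and $s=e^{2\pi\mathrm i/9}$. Then $C(s)\approx-0.800+1.064\,\mathrm i$. The left side of (3.5) is largest at $u=s$, where it equals $0.4965\ldots$. This rule is not safe.

The preceding counterexamples need many inner steps. For large corrections, the two steps of [11] suffice.

**Proposition 4.1.** *There is $c\in(0,1)$, depending on $\mu$, with the following property. Let $k=2$, $1-c\le\delta<1$ and $\alpha_n=\alpha\in[1-c\sqrt{1-\delta},1]$. Then there are a $C^\infty$ strongly convex $f$ on $\mathbb R^4$, with $\sigma L\le\mu/2$, and starting points for which the iterates with $g=0$ stay at a fixed positive distance from the minimizer.*

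*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Put $R_t(u,v)=(e^{\mathrm it}u,e^{2\mathrm it}v)$ and $Z(u,v)=(\mathrm iu,2\mathrm iv)$. Choose $b\in(0,1/4)$ so small that

$$B=\operatorname{diag}(\sqrt{1-b},\sqrt{1-4b})$$

satisfies $\|I-B\|<\mu/2$. The gradient step of $f_0(x)=\langle x,(I-B)x\rangle/(2\sigma)$ is $B$. Let $w=(1,1)$.

The functions $|u|^2$, $|v|^2$ and $\operatorname{Im}(\bar u^2v)$ are invariant under $R_t$. At $x=w$ and at $x=Bw$, their gradients span $(Zx)^\perp$. Multiply them by two smooth radial cutoffs with disjoint compact supports, equal to $1$ near $w$ and near $Bw$, respectively. Adding small multiples of these six functions to $f_0$ gives a family $f_\theta$ of invariant, strongly convex functions with $\sigma L\le\mu/2$. By invariance, their minimizer is $0$.

The derivative of $\theta\mapsto(I-\sigma\nabla f_\theta)^2w$ at $0$ has range

$$B(Zw)^\perp+(ZBw)^\perp.$$

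These two hyperplanes have the nonparallel normals $B^{-1}Zw$ and $BZw$, so the derivative is onto. Hence every $(r_1,r_2)\in\mathbb C^2$ near $(1-b,1-4b)$ equals $T_\sigma^2w$ for some $f_\theta$.

Put $\omega=\sqrt{b(1-\delta)}$ and $r_j=1/(1-E(e^{-\mathrm ij\omega}))$ for $j=1,2$. As $c\to0$, formula (4.1) gives $C(e^{-\mathrm ij\omega})\to1-1/(j^2b)$, uniformly over the permitted parameters. Thus $r_j\to1-j^2b$, and for small $c$ we can choose $f_\theta$ with $T_\sigma^2w=(r_1,r_2)$.

The sequences $w_n=R_{n\omega}w$ and $x_{n+1}=R_{n\omega}(r_1,r_2)$ satisfy Step 1 by (3.2) and Step 3 by invariance. The norm of $x_n$ is constant and positive. □

## 5. Conclusions

On finite sets, and after adding dimensions, repeated gradient steps can approximate every nonexpansive retraction. For extrapolation rules with convergent coefficients and stable corrections, this has a sharp consequence. Convergence for all numbers of inner steps bounds the limiting weights by Nesterov's, and only Nesterov's limit attains the bound. Among constant rules with this property, further inertial or correction terms cannot improve the leading term of the linear rate on quadratics.

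Three questions remain open. We have not estimated how large $k$ must be in Theorem 3.2, and we have not determined the exact convergence region for $k=2$. For constant rules, a gap remains between (3.5) and (3.10), although for (1.2) it closes to first order near $(\alpha,\delta)=(1,0)$. Finally, our results do not cover coefficients that depend on the iterates.
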